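# The Optimal Privacy–Utility Tradeoff of Communication-Efficient Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), a server holding private labels helps feature-holding devices train a model. We determine how small the gradient of a smooth nonconvex training loss can be made when the exchanged messages are $(\epsilon,\delta)$-differentially private in the labels. With $D$ samples, $d$ parameters and $K$ possible labels, the optimal gradient norm is, up to subpolynomial factors,
$$\min\Big\{1,\ \big(\tfrac{\sqrt d}{D\epsilon}\big)^{2/3},\ \big(\tfrac{\sqrt{\log K}}{D\epsilon}\big)^{1/2}\Big\}.$$
A zeroth-order protocol with scalar downlink messages attains this rate. Our main result is a matching lower bound for every protocol whose communication is subexponential in $\min\{d,D\epsilon\}$. It assumes no oracle model and allows unlimited computation. The communication restriction cannot be removed: when $d$ is polynomially smaller than $\sqrt{D\epsilon}$, exponential communication gives a polynomially smaller error.

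## I. Introduction

VFL trains a model whose input features are spread over several devices, while a server holds the labels [1], [2]. The devices send embeddings and receive feedback about the loss. This feedback can reveal labels, so it is protected by differential privacy (DP). The protection costs accuracy, and the cost grows with the amount of feedback that training requires.

### A. The Limits of Private Feedback

Zhang et al. [1] proposed DPZV, in which the server returns a noisy scalar difference of losses. They state a bound of order $\sqrt d/(D\mu)$ on the squared gradient norm under $\mu$-Gaussian DP. This corresponds to a gradient norm of about $(\sqrt d/(D\epsilon))^{1/2}$, the rate of DP-SGD.

Variance reduction improves the exponent to $2/3$ in centralized training [4], [5]. The known lower bound has exponent $1$ and comes from convex losses [4]. Moreover, a VFL protocol need not follow gradients. The devices know their entire model, and could send any summary of its global structure. This raises the following question:

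> ***What is the smallest gradient norm attainable by any label-private VFL protocol with a feasible amount of communication?***

### B. Summary of Contributions

- We prove a lower bound for arbitrary protocols with subexponential communication (Sec. VI). Already for binary labels, it is $\min\{(\sqrt d/(D\epsilon))^{2/3},(D\epsilon)^{-1/2}\}$ up to subpolynomial factors.
- We match it by a zeroth-order (ZO) protocol assembled from known tools (Secs. IV and V). For a fixed number of classes, the optimal error stops depending on the model size at $d\approx\sqrt{D\epsilon}$.
- We show that communication efficiency has a polynomial price in utility (Corollary 3).

We do not settle the optimal rate with unrestricted communication, which is the centralized problem left open in [4], [6].

## II. Related Work

### A. Vertical Federated Learning and Label Privacy

VAFL [2] perturbs embeddings, whereas DPZV [1] perturbs scalar feedback, as DPZero [3] does centrally. Ghazi et al. [8] obtained dimension-free rates for convex optimization with private labels through private multiplicative weights. We use the same idea in one branch of our protocol. Recent minimax results treat convex optimization under local label privacy [9] and vertical linear regression [10]. Our protocol model is a one-sided form of two-party DP [12].

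### B. Private Nonconvex Optimization

The exponent $2/3$ of [4], [5] remains the benchmark [7]. Arora et al. [4] give an informal argument that privatizing gradient queries cannot improve it. Lowy et al. [6] improve it for $d<D\epsilon$ on domains of bounded diameter, using the exponential mechanism. Menart and Nikolov [11] prove query lower bounds for convex optimization through private oracles.

Our proof borrows three ideas: chains of gated objectives [13], fingerprinting and score attacks [14], [15], and the preservation of entropy under random sampling of coordinates [16], [17].

## III. Preliminaries

### A. System Model

The server holds labels $y_1,\dots,y_D\in[K]$, where $K\ge2$. For $w\in\mathbb R^d$, the devices can compute embeddings $h_i(w)$. A public head $\mathcal L$ defines
$$f_i(w;y)=\mathcal L(h_i(w);y),\qquad F(w)=\frac1D\sum_{i=1}^D f_i(w;y_i).$$
Trainable server parameters are included in $w$.

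**Assumption 1.** Every $f_i(\cdot;y)$ is $1$-Lipschitz and $1$-smooth (its gradient is $1$-Lipschitz).

**Assumption 2.** $F(0)-\inf F\le1$.

In a *$B$-bit protocol*, the server and devices exchange at most $B$ bits, using private randomness and unlimited computation. The devices then output $\hat w$. We write
$$\mathcal R=\min\Big\{1,\ \Big(\frac{\sqrt d}{D\epsilon}\Big)^{2/3},\ \Big(\frac{\sqrt{\log_2K}}{D\epsilon}\Big)^{1/2}\Big\}.$$
Throughout, $\epsilon\le1$, and $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(2dD/\delta)$, and $\operatorname{clip}_\kappa$ is the projection onto $[-\kappa,\kappa]$.

### B. Differential Privacy

A protocol is *$(\epsilon,\delta)$-label-DP* if its transcript $\Pi$ satisfies
$$\Pr[\Pi\in E\mid y]\le e^\epsilon\Pr[\Pi\in E\mid y']+\delta$$
for all events $E$, all label vectors $y,y'$ differing in one entry, and all device inputs satisfying Assumption 1. We use three standard results.

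**Result 1 (Gaussian composition [21]).** Adaptively releasing scalars of sensitivities $s_t$ with noise $\mathcal N(0,\sigma_t^2)$ is $(\epsilon,\delta)$-DP if $\sum_t s_t^2/\sigma_t^2\le\mu^2$, where $\mu=\epsilon/(4\sqrt{\log(2/\delta)})$.

**Result 2 (Private multiplicative weights [18]).** For $D$ records from a finite universe $\mathcal U$, an interactive $(\epsilon,\delta)$-DP mechanism can estimate the empirical means of $Q$ adaptively chosen functions $\mathcal U\to[-1,1]$. With probability at least $1-1/D$, all errors are at most
$$\big(\sqrt{\log|\mathcal U|}/(D\epsilon)\big)^{1/2}\operatorname{polylog}(QD/\delta).$$

**Result 3 (Gaussian log-Sobolev inequality [22]).** For a positive, bounded, Lipschitz function $\beta$ of a standard Gaussian vector,
$$\mathbb E\big[\beta\log(\beta/\mathbb E\beta)\big]\le\tfrac12\,\mathbb E\big[\|\nabla\beta\|^2/\beta\big].$$

### C. Challenges and Motivation

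To reach the exponent $2/3$, a lower bound must force the server to answer many different $d$-dimensional queries. The final model is too short to store all these answers. Nor can we hide a path behind an oracle, because the devices know all the loss functions.

We instead give the devices exponentially many decoy paths and let the labels select the true one. Finding a stationary point then requires summing many secrets, while storing only a few partial sums at a time. The server could identify each secret cheaply if it knew the candidates, but there are too many to transmit.

## IV. Methodology

If $\mathcal R=1$, output $0$. Otherwise pad $d$ to a power of two and set
$$J=\lceil1/\mathcal R\rceil\le D,\qquad \lambda=1/(dD^2),\qquad \kappa=C\sqrt{\log(2dD)}.$$
Starting at $w_0=0$, run $J^2$ synchronous full-batch iterations and output a uniformly random one of $w_0,\dots,w_{J^2-1}$.

### A. Forward Communication

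At iteration $t$, the devices multiply the coordinates of a Hadamard basis by fresh random signs. This gives orthogonal directions $u_1,\dots,u_d\in\{\pm1\}^d$. They send the embeddings at $w\pm\lambda u_j$ for $w=w_t$ and, when needed, for $w=w_{t-1}$. The server can then evaluate
$$\phi_j^w(i,y)=\frac{f_i(w+\lambda u_j;y)-f_i(w-\lambda u_j;y)}{2\lambda}.$$

### B. Backward Communication

The server returns one scalar $\Delta_j$ per direction, rounded to a multiple of $D^{-2}$. Put $\hat g=d^{-1}\sum_j\Delta_ju_j$. The term attaining the minimum in $\mathcal R$ determines the mode.

**Multiplicative-weights mode (third term).** The server answers the query $\operatorname{clip}_\kappa(\phi_j^{w_t})$ by Result 2, rescaled by $\kappa$, on the universe $[D]\times[K]$. The devices set $g_t=\hat g$.

**Variance-reduced mode (second term).** Following [4], [20], let $\sigma=2\kappa\sqrt{2Jd}/(D\mu)$.

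- If $J$ divides $t$, the server adds $\mathcal N(0,\sigma^2)$ to the empirical mean of $\operatorname{clip}_\kappa(\phi_j^{w_t})$, and $g_t=\hat g$.
- Otherwise it adds $\mathcal N(0,\sigma^2/J)$ to the empirical mean of $\operatorname{clip}_{\kappa/J}(\phi_j^{w_t}-\phi_j^{w_{t-1}})$, and $g_t=g_{t-1}+\hat g$.

In both modes, $w_{t+1}=w_t-g_t/(J\|g_t\|)$, with no move if $g_t=0$. The reduction from vector means to scalar means through a spread-out basis is due to [19].

## V. Convergence Analysis

### A. Guarantee and Discussion

**Theorem 1.** *The protocol is $(\epsilon,\delta)$-label-DP and uses $O(d/\mathcal R^2)$ forward passes and scalar replies. Under Assumptions 1 and 2,*
$$\mathbb E\|\nabla F(\hat w)\|=\tilde O(\mathcal R).$$

**Discussion.** For a fixed number of classes, this guarantee is meaningful for arbitrarily large models. The proof tolerates inverse-polynomial errors in the loss values. Hence the communication is polynomial whenever the size and range of the embeddings, and the Lipschitz constant of the head, are polynomial. This includes the hard instances of Sec. VI.

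### B. Proof of Theorem 1

In the first mode, privacy follows from Result 2. In the second, there are $Jd$ replies of sensitivity $2\kappa/D$ and at most $J^2d$ of sensitivity $2\kappa/(JD)$. Each kind contributes at most $\mu^2/2$ in Result 1.

Smoothness gives $|\phi_j^w(i,y)-\langle\nabla f_i(w;y),u_j\rangle|\le D^{-2}/2$. By Hoeffding's inequality and a union bound, no value at a true label is clipped, except with probability $1/D$. For every vector $v$,
$$\|\hat g-v\|^2=\frac1d\sum_j(\Delta_j-\langle v,u_j\rangle)^2.$$
Let $e_t=g_t-\nabla F(w_t)$, and exclude the failure events, which cost at most $2/D$ in expectation. In the first mode, $\|e_t\|=\tilde O(\mathcal R)$. In the second, $e_t$ is an $O(1/D)$ error plus accumulated noise of second moment at most $2\sigma^2=\tilde O(\mathcal R^2)$. Finally,
$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|-2\|e_t\|}{J}+\frac1{2J^2}.$$
Summing gives
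$$\frac1{J^2}\sum_t\|\nabla F(w_t)\|\le\frac2J+\frac2{J^2}\sum_t\|e_t\|,\tag{1}$$
which proves the theorem. ∎

## VI. Privacy Analysis: A Matching Lower Bound

### A. Threat Model

As in [1], the server is trusted and the devices are honest but curious. We let the devices pool their inputs and impose no privacy requirement on the features. Both choices can only help a protocol.

### B. Lower Bound and Discussion

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with*
$$\Theta=\exp\big(C\sqrt{\log(2+D\epsilon)}\big).$$
*Suppose $\delta\le D^{-3}$ and $\min\{d,D\epsilon\}\ge\Theta\log(B+2)$. For every $B$-bit $(\epsilon,\delta)$-label-DP protocol, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E\|\nabla F(\hat w)\|\ge\mathcal R/\Theta.$$

**Discussion.** Since $\Theta=(D\epsilon)^{o(1)}$, Theorems 1 and 2 determine the exponents of $d$, $D\epsilon$ and $\log K$. The lower bound covers methods of any order, local updates, compression and global summaries of the model. As in black-box lower bounds, the hard embedding maps have very long descriptions. Otherwise the devices could simply send them to the server.

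**Corollary 3.** *Let $K=2$, $\delta\le D^{-3}$ and $d=\lceil(D\epsilon)^a\rceil$ for a fixed $a\in(0,1/2)$. Fix $c>0$. As $D\epsilon\to\infty$, label-DP protocols with at most $\exp(d^{1-c})$ bits have worst-case error at least $(D\epsilon)^{(a-2)/3-o(1)}$. With $\exp(O(d\log(D\epsilon)))$ forward passes, the polynomially smaller error $(D\epsilon)^{a-1+o(1)}$ is attainable, even with $\delta=0$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply (1) with exact gradients and $J=\lceil D\epsilon\rceil$. It shows that some point of norm at most $J$ has gradient norm at most $2/J$. Take a $1/J$-net of this ball, of size at most $(3J^2)^d$. The server obtains the sample gradients on the net by finite differences and projects them onto the unit ball. It runs the exponential mechanism [23] on the norm of their mean, which has sensitivity $2/D$. The error is $O(d\log(D\epsilon)/(D\epsilon))$. ∎

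### C. Proof of Theorem 2

We describe a random instance and state three lemmas, which are proved in the Appendix.

**Parameters.** Form $n=\lfloor D/k_0\rfloor$ disjoint *bundles* of $k_0=\lfloor1/\epsilon\rfloor$ samples. Samples in a bundle will share a label. Then $n\asymp D\epsilon$, and by group privacy the transcript is $(1,ek_0\delta)$-DP in the bundle labels.

Let $m=\lceil e^{\sqrt{\log n}}\rceil$. The letter $P$ denotes a sufficiently large fixed power of $m$, which may increase between occurrences. Set
$$q_0=\min\{\lfloor\log_2K\rfloor,n^2\},\qquad \bar d=\min\{d,n\sqrt{q_0}\},\qquad T=\min\Big\{\Big(\frac{n^2}{\bar d}\Big)^{1/3},\frac{n\sqrt{q_0}}{\bar d}\Big\}.$$
These satisfy
$$T\ge1,\qquad T\sqrt{T\bar d}\le n,\qquad \sqrt{T\bar d}/n\ge c\mathcal R.\tag{2}$$
Let $L\ge1$ be the least integer with $m^L\ge T$, so $L\le1+\log m$. Put
$$b=\lfloor\bar d/m^{13}\rfloor,\qquad d'=bm^{10},\qquad \tau=b/m^9,\qquad S=\lceil e^{30\tau}\rceil.$$
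For a large enough constant in $\Theta$, the hypothesis makes $m$ exceed any prescribed absolute constant, and gives $n,b\ge m^{20}\log(B+3)$.

**Keys and secrets.** Take a complete $m$-ary tree with leaves at height $0$ and root at height $L$. Each nonroot node $\nu$ at height $l$ owns a separate *block* of coordinates, arranged in $b$ rows of length $m^{10+l}$. In total there are $N_0=Lm^Ld'$ coordinates.

Let $q=\min\{q_0,N_0\}$, and let $G$ be the least power of two with $N:=Gq\ge N_0$. We add $N-N_0$ unused coordinates. Then
$$T\bar d/P\le N\le T\bar d\le n\sqrt{q_0}.\tag{3}$$

A *key* for $\nu$ is a vector in $\{0,\pm1\}^N$ with exactly one nonzero entry in each row of its block, and none elsewhere. The devices receive *tables* of independent uniform keys $z_{\nu,s}$, for $s\in\mathbb Z_S$.

Each leaf has an independent uniform *secret* $s_\nu\in\mathbb Z_S$. The secret of an internal node is the sum of its children's secrets. We call $z_{\nu,s_\nu}$ the *true key* of $\nu$. Neither party is told the secrets.

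**Labels.** Draw a standard Gaussian $\theta\in\mathbb R^N$ conditioned to agree in sign with every true key on its support. Marginally, $\theta$ is standard Gaussian. Let $U=W\otimes I_q$, where $W$ is the symmetric orthogonal $G\times G$ Hadamard matrix, and let
$$p(t)=m^{-4}\big(1+\operatorname{clip}_{1/2}(t/m)\big).$$
Form $G$ groups of $k=\lceil\sqrt q/m^2\rceil$ bundles. There are enough bundles, because $kG\le N/\sqrt q\le n$.

Identify $\{0,1\}^q$ with a subset of $[K]$; our losses treat any other label as the zero vector. Each bundle in group $r$ independently receives a label whose bits are independent with means $p((U\theta)_{r,1}),\dots,p((U\theta)_{r,q})$. Unused samples have a fixed label. With $\bar y\in\mathbb R^N$ the vector of group averages, define
$$\hat\theta=m^5U(\bar y-m^{-4}\mathbf 1),\qquad a_{\nu,s}=\sqrt{\pi/2}\,\langle z_{\nu,s},\hat\theta\rangle/b.$$
We can write $\hat\theta=\sum_i\zeta_i(y_i)$, a sum over bundles, where for every label $y$,
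$$\|\zeta_i(y)\|_\infty\le m^5/(k\sqrt G)\le m^7/\sqrt N.\tag{4}$$

The first lemma says that the labels single out the true keys.

**Lemma 4.** *With probability at least $0.9$, the instance is* typical*, meaning that*
$$\|\hat\theta\|_\infty\le m^4\quad\text{and}\quad|a_{\nu,s}-\mathbf 1\{s=s_\nu\}|\le1/12\quad\text{for all }\nu,s.$$

The second turns the computation of the secrets into an optimization problem.

**Lemma 5.** *The tables determine a function $H=H^0+H^1[\hat\theta]$ on $\mathbb R^d$, with $H^1$ linear in $\hat\theta$, such that:*

1. *$H^0$ is $P$-Lipschitz and $P$-smooth. For every $\zeta$, the Lipschitz and smoothness constants of $H^1[\zeta]$ are at most $P\|\zeta\|_\infty$.*
2. *On typical instances, $H(0)-\inf H\le PT$.*
3. *On typical instances, a fixed decoding map recovers the secrets of all children of the root from any $w$ with $\|\nabla H(w)\|\le m^{-20}$.*

The third says that a short private conversation cannot recover these secrets.

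**Lemma 6.** *Suppose a $B$-bit protocol is $(\epsilon,\delta)$-label-DP for every value of the tables. Fix any rule by which the devices guess the secrets of the root's children. For some child, the guess is correct with probability at most $0.2$.*

**Proof of Theorem 2.** Let $\alpha=\sqrt N/(Pn)$. Give each sample in bundle $i$ the loss
$$f(w;y)=\alpha H^0(w)+\alpha\frac D{k_0}H^1[\zeta_i(y)](w),$$
and give unused samples the loss $\alpha H^0$. These losses are affine in the bits of $y$, so they are realized by embeddings with $q+1$ coordinates and a linear head. Their average is $F=\alpha H$.

Take $P$ large enough. By (4) and Lemma 5, Assumption 1 holds for all tables and labels. By (2), (3) and Lemma 5, Assumption 2 holds on typical instances.

Apply Lemma 6 to the guesses decoded from $\hat w$. With probability at least $0.7$, the instance is typical and some guess is wrong. In that event $\|\nabla F(\hat w)\|>\alpha m^{-20}$. Hence some typical instance has expected error at least $0.7\alpha m^{-20}$. By (2) and (3), this is at least $\mathcal R/\Theta$. ∎

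## VII. Conclusion and Future Work

We determined the stationarity rate of label-private VFL with subexponential communication, up to subpolynomial factors. Scalar zeroth-order feedback suffices to attain it. It remains open to replace $\Theta$ by a polylogarithmic factor and to find the optimal rate with unrestricted communication. Corollary 3 shows that the latter rate is different.

## Appendix

We repeatedly use $\log N\le2(\log m)^2$ and $N\ge b\ge m^{20}$. The notation $o(1)$ refers to $m\to\infty$.

### A. Proof of Lemma 4

With probability $1-o(1)$, both $\|\theta\|_\infty$ and $\|U\theta\|_\infty$ are at most $m/2$. Condition on such a $\theta$, the tables and the secrets. The clipping in $p$ is then inactive, so $\hat\theta$ has mean $\theta$.

For a fixed vector $z$, the variable $\langle z,\hat\theta-\theta\rangle$ is a sum of independent centered terms, one per label bit. Their total variance is at most $2m^6\|z\|_2^2$, and each is bounded by $m^7\|z\|_1/\sqrt N$. Bernstein's inequality bounds by $2e^{-cm^2}$ the probability of a deviation of $m^4/2$ when $z$ is a basis vector, or of $b/100$ when $z$ is a true key.

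For a true key, $\langle z,\theta\rangle$ is a sum of $b$ independent half-normal variables. It lies within $b/100$ of $b\sqrt{2/\pi}$, except with probability $2e^{-cb}$. A union bound proves the claims about $\hat\theta$ and the true keys.

Given the secrets, every false key is independent of $\hat\theta$ and has uniform signs. When $\|\hat\theta\|_\infty\le m^4$, Hoeffding's inequality gives
$$\Pr[|a_{\nu,s}|>1/12]\le2e^{-cb/m^8}.$$
There are at most $NS\le2Ne^{30b/m^9}$ keys, so another union bound completes the proof. ∎

### B. Proof of Lemma 5

**Building blocks.** Since $\log S=o(d')$, we can fix unit vectors $c_s\in\mathbb R^{d'}$, $s\in\mathbb Z_S$, at pairwise distance at least $1$. Fix the following functions, whose Lipschitz and smoothness constants are absolute.

- The Huber function $\rho(v)$ equals $\|v\|^2/2$ for $\|v\|\le3$ and $3\|v\|-9/2$ otherwise.
- The radial map $\Psi:\mathbb R^{d'}\to\mathbb R^{d'}$ is $1$-Lipschitz, has $\|\Psi\|\le4$, and is the identity for $\|v\|\le3$.
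- The nonincreasing function $\psi$ equals $1$ on $[0,1/10]$ and $0$ on $[1/5,\infty)$. It has $\psi'\le-1$ wherever $\psi\in[1/4,3/4]$.
- The function $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- The ramp $\varphi(r)$ equals $\max\{r,0\}^2/2$ for $r\le1$ and $r-1/2$ for $r\ge1$. Its truncation $\bar\varphi$ equals $\varphi$ for $r\le3$, and has $0\le\bar\varphi'\le\varphi'$ and $\bar\varphi\le3$.

For $\|\xi\|\le1$, we have
$$\nabla_v\big[\rho(v)-\langle\Psi(v),\xi\rangle\big]=v-\xi\ \text{ if }\|v\|\le3,\quad\text{and its norm is at least }2\text{ otherwise}.\tag{5}$$

**Variables.** Let $A$ be a large absolute constant, $\gamma=m^{-19}$ and $\Lambda_l=5(10Am)^l$. We use a work vector $x\in\mathbb R^{d'}$. For each height $l<L$ and each $j\in[m]$, we use a register $v_{l,j}\in\mathbb R^{d'}$ and a flag $r_{l,j}\in\mathbb R$. The optimization variable is
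$$w=\big(x,\ (\Lambda_lv_{l,j},\ \Lambda_lr_{l,j})_{l,j}\big).$$
It has at most $d$ coordinates; any remaining ones are ignored. A node $\nu$ at height $l$ that is a $j$th child uses $v_\nu=v_{l,j}$ and $r_\nu=r_{l,j}$. Thus different subtrees reuse the same variables.

**Verification and decoding.** The function
$$V_\nu(v)=\sum_sa_{\nu,s}\,\psi(\|v-c_s\|)$$
tests whether a register encodes the secret of $\nu$. The map
$$\operatorname{Sum}(v_1,\dots,v_m)=\sum_{s_1,\dots,s_m}c_{s_1+\dots+s_m}\prod_j\psi(\|v_j-c_{s_j}\|/2)$$
adds encoded secrets.

For a leaf $\nu$, let $\xi_\nu\in\mathbb R^{d'}$ be the restriction of $\hat\theta$ to its block, divided by $m^4\sqrt{d'}$. Then $a_{\nu,s}=\mathsf a_{\nu,s}(\xi_\nu)$ for a linear functional $\mathsf a_{\nu,s}$ of norm at most $2m^9$, determined by the tables. Define the convex sets
$$\mathcal C_{\nu,s}=\{x:\ \mathsf a_{\nu,s}(x)\ge2/3,\ \ \mathsf a_{\nu,s'}(x)\le1/3\text{ for all }s'\ne s\}.$$
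For fixed $\nu$, they are at pairwise distance at least $1/(6m^9)$. Omitting empty sets, put
$$\operatorname{Dec}_\nu(x)=\sum_sc_s\,\psi\big(3m^9\operatorname{dist}(x,\mathcal C_{\nu,s})\big).$$
In each of these three sums, the summands have disjoint supports. On typical instances, $\|\xi_\nu\|\le1$ and
$$\operatorname{Dec}_\nu(x)=c_{s_\nu}\quad\text{whenever }\|x-\xi_\nu\|\le1/(8m^9).\tag{6}$$

**The objective.** For a leaf, set
$$H_\nu=-\langle\Psi(x),\xi_\nu\rangle-\gamma\Lambda_0\langle\Psi(v_\nu),\operatorname{Dec}_\nu(x)\rangle.$$
For a node at height $l+1$ with children $\nu_1,\dots,\nu_m$, define gates
$$g_j=(1-\chi(r_{l,j}))\prod_{i<j}\chi(r_{l,i}),\qquad g_{m+1}=\prod_{i\le m}\chi(r_{l,i}).$$
They are nonnegative and sum to one. Set
$$H_\nu=\sum_{j=1}^m\Big[g_jH_{\nu_j}-2A\Lambda_l\,\bar\varphi(r_{l,j})V_{\nu_j}(v_{l,j})\Big]-g_{m+1}\gamma\Lambda_{l+1}\big\langle\Psi(v_\nu),\operatorname{Sum}(v_{l,1},\dots,v_{l,m})\big\rangle,$$
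omitting the last term at the root. Finally,
$$H=H_{\rm root}+\rho(x)+\sum_{l,j}\Lambda_l\big[\gamma\rho(v_{l,j})+A\varphi(r_{l,j})-\gamma r_{l,j}\big].$$
This function is affine in $\hat\theta$, which defines $H^0$ and $H^1$.

**Part 1.** Expand $H_{\rm root}=\sum_\nu\Omega_\nu X_\nu$. Here $\Omega_\nu$ is the product of the gates leading to $\nu$, and $X_\nu$ is $H_\nu$ without its terms $g_jH_{\nu_j}$.

At each height, $(\Omega_\nu)_\nu$ is multilinear in the values $\chi(r_{l,j})$, and it is a subprobability vector for all such values in $[0,1]$. Hence each of its first and second partial derivatives in the flags has $\ell_1$ norm $O(1)$. There are only $Lm$ flags.

At height $l$, the $\hat\theta$-free part of $X_\nu$ has size, Lipschitz constant and smoothness at most $P\Lambda_l$ in the variables $(x,v,r)$. This uses the disjoint supports and the fact that squared distance to a convex set is $2$-smooth. The linear part obeys the same bounds multiplied by $\|\hat\theta\|_\infty$. Every variable in $\Omega_\nu X_\nu$ enters $w$ with a scale factor at least $\max\{1,\Lambda_l/P\}$. Summing over heights proves Part 1; the remaining terms of $H$ are immediate.

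**Part 2.** Assume from now on that the instance is typical. Then $|H_\nu|\le\Lambda_l$ at height $l$, by induction. For a leaf this is clear. At height $l+1$, the gated terms form a convex combination of numbers bounded by $\Lambda_l$, and the verification terms total at most $7Am\Lambda_l$. Therefore $H(0)-\inf H\le3\Lambda_L\le PT$.

**Part 3.** Suppose $\|\nabla H(w)\|\le m^{-20}\le\gamma/100$. Call $\nu$ *active* if $\Omega_\nu=1$ in a neighborhood of $w$. The root is active. Call a node *idle* if $r_\nu<1$, and *done* if $r_\nu>3$ and $\|v_\nu-c_{s_\nu}\|\le1/5$.

*Every child $\nu$ of an active node is idle or done.* Write $r=r_\nu$, $v=v_\nu$, $V=V_\nu(v)$, and suppose $r\ge1$. The components of $\nabla H(w)$ for this flag and register are
$$A\big(1-2\bar\varphi'(r)V\big)+O(1),\qquad -2A\bar\varphi(r)\nabla V_\nu(v)+O(1).$$
The error bounds do not depend on $A$, since the gated terms are bounded by $\Lambda_l$ and $\gamma Am=o(1)$.

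For large $A$, the first component excludes $V\le1/3$. So $v$ lies in the bump around $c_{s_\nu}$, as all other bumps have amplitude at most $1/12$. The second component then excludes $V\in[1/3,2/3]$. With $V>2/3$, the first component excludes $r\le3$. Hence $\nu$ is done.

Consequently, an active internal node either has all its children done, or its first idle child is active. Let $\nu$ be the lowest active node, and suppose it is not the root. Then $\nu$ is idle.

*The register of $\nu$ is pulled toward $c_{s_\nu}$.* If $\nu$ is internal, its children are done, so $g_{m+1}=1$ and $\operatorname{Sum}$ equals $c_{s_\nu}$. If $\nu$ is a leaf, its decoding term contributes $O(\gamma m^9)=O(m^{-10})$ to $\nabla_xH$. By (5), $\|x-\xi_\nu\|=O(m^{-10})$, and (6) applies.

Since $\nu$ is idle, its parent's $\operatorname{Sum}$ term is switched off. The gradient components for its flag and register are therefore exactly
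$$A\varphi'(r)(1-2V)-\gamma,\qquad \gamma\nabla_v\big[\rho(v)-\langle\Psi(v),c_{s_\nu}\rangle\big]-2A\varphi(r)\nabla V_\nu(v).$$
The first is at most $\gamma/100$ in absolute value. Thus $V<1/2$, and so $\|v-c_{s_\nu}\|\ge1/10$. There are two cases.

- If $\|v-c_{s_\nu}\|\le1/5$, both terms of the second component are nonnegative multiples of $v-c_{s_\nu}$. Its norm is at least $\gamma/10$.
- Otherwise $|V|\le1/12$. The first component gives $\varphi'(r)\le2\gamma/A$, so $A\varphi(r)=O(\gamma^2)$. By (5), the second component has norm at least $\gamma/10-O(\gamma^2)$.

Both cases contradict the gradient bound. Hence the root is the lowest active node, and all its children are done. Rounding their registers to the nearest $c_s$ recovers their secrets. ∎

### C. Proof of Lemma 6

Let the devices append their $m$ guesses to the transcript, and pad it to a fixed length, again denoted by $B$. This preserves privacy, and $B\le e^{\tau/4}$. Given the tables and $\theta$, a prefix $\pi$ has probability
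$$A_\pi(\text{tables})\,\beta_\pi(\theta).$$
Here $A_\pi$ is the product of the conditional probabilities of the devices' bits. The factor $\beta_\pi$ is the corresponding product for the server, averaged over the labels. It is Lipschitz, and either everywhere positive or identically zero. We discard prefixes of the second kind.

**Step 1: privacy bounds the total information.** Fix the tables and a $\theta$ at which the label probabilities are differentiable. Let $X\in\mathbb R^q$ be the score of one bundle's label with respect to its group's coordinates of $U\theta$. The entries of $X$ are independent and centered, with
$$|X_j|\le2/m,\qquad \mathbb E|X_j|\le2m^{-5},\qquad \mathbb EX_j^2\le4m^{-6}.$$
Thus $\mathbb E|\langle X,v\rangle|\le\varsigma\|v\|$ for every $v$, where $\varsigma=2\min\{\sqrt q\,m^{-5},m^{-3}\}$.

Put $Y=\mathbb E[X\mid\Pi]$. Privacy lets us compare $(X,\Pi)$ with an independent pair having the same marginals:
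$$\mathbb E\|Y\|^2=\mathbb E\langle X,Y\rangle\le\mathbb E|\langle X,Y\rangle|\le e\varsigma\sqrt{\mathbb E\|Y\|^2}+4qek_0\delta/m^2.$$
Since $q\le n^2$ and $\delta\le D^{-3}$, the last term is $O(1/n)\le\varsigma^2$. Hence $\mathbb E\|Y\|^2\le C\varsigma^2$.

In each group's coordinates, the transcript's score is a sum of $k$ such vectors $Y$. Since $U$ is orthogonal and $k\varsigma\le4\sqrt q\,m^{-5}$,
$$\mathbb E\|\nabla\log\beta_\Pi(\theta)\|^2\le CGk^2\varsigma^2\le CN/m^{10}.$$

Call a coordinate of block $\nu$ *free* if it lies outside the support of the true key. Let $I_\nu$ be the mutual information between $\Pi$ and the free coordinates of $\theta$ in this block, conditional on the tables, the secrets and all other coordinates. Under this conditioning, the free coordinates are standard Gaussian. Applying Result 3 to each block gives
$$\sum_\nu I_\nu\le CN/m^{10}\le CLm^Lb.$$
The path to a uniformly random leaf contains a given node at height $l$ with probability $m^{l-L}$. Hence some path $\nu_0,\dots,\nu_{L-1}$ satisfies
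$$\sum_l I_{\nu_l}/m^{10+l}\le CLb/m^{10}=o(\tau).\tag{7}$$
Fix this path. We show that the guess for $\nu_{L-1}$ usually fails.

**Step 2: an ideal experiment.** Condition on all tables, secrets and coordinates of $\theta$ off the path. Every secret on the path is then a fixed shift of $s^*=s_{\nu_{L-1}}$, which is uniform. Reindex the tables on the path accordingly. They become $S$ independent identically distributed *joint keys* $\mathbf z_s$, each holding one key per path node.

In the *real* experiment, the path coordinates of $\theta$ are drawn to agree with $\mathbf z_{s^*}$. In the *ideal* experiment, they agree with a fresh joint key, independent of the tables. In the ideal experiment, these coordinates are standard Gaussian, and the support of the fresh key is independent of $(\theta,\Pi)$.

Order the path coordinates, and let $\sigma_i=\operatorname{sign}\theta_i$. Let $\omega_i$ be the reciprocal of the length of the row containing $i$. For a prefix $\pi$, define
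$$\eta_i=\mathbb E_{\rm ideal}[\sigma_i\mid\pi,\sigma_{<i}],\qquad \Gamma(\pi)=\sum_i\omega_i\Big(\eta_i\sigma_i-\frac{\eta_i^2}2\Big),\qquad Z(\pi)=\prod_{i\in\operatorname{supp}\mathbf z}(1+\eta_i\sigma_i),$$
where $\mathbf z$ is the joint key used to draw $\theta$. We evaluate these same functions in both experiments. Write $\Gamma_t,Z_t$ for their values at the first $t$ bits. Note that $\Gamma_0=0$.

**Step 3: $\Gamma$ stays small in the real experiment.** For a path node $\nu$, let $Q_\nu$ be the maximum, over all prefixes of $\Pi$, of $\sum_i(\eta_i\sigma_i-\eta_i^2/2)$, where the sum runs over the free coordinates of $\nu$.

Under the conditioning that defines $I_\nu$, resample these coordinates independently of $\Pi$. Then $\mathbb Ee^{Q_\nu}\le B+1$, because $\eta_i$ depends only on earlier signs and $\cosh\eta\le e^{\eta^2/2}$. The variational formula for relative entropy therefore gives, in the real experiment,
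$$\mathbb EQ_\nu\le I_\nu+\log(B+1).$$
The nonfree coordinates contribute at most $b/m^{10}=\tau/m$ to $\Gamma_t$. By (7), $\mathbb E\max_t\Gamma_t=o(\tau)$. Markov's inequality, averaged also over the off-path data, yields
$$\Pr_{\rm real}\big[\max_t\Gamma_t>\tau\big]=o(1).\tag{8}$$

**Step 4: $\Gamma$ controls $Z$ in the ideal experiment.** Fix $t$. Given the prefix and the earlier signs, $\sigma_i$ has mean $\eta_i$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(\frac15\sum_i\omega_i(2\eta_i^2-3\eta_i\sigma_i)\Big)\le1,$$
because $\frac25-\frac35+\frac9{50}<0$. So, except with probability $e^{-\tau}$,
$$\sum_i\omega_i\eta_i\sigma_i\le4\Gamma_t+5\tau.$$
Averaging over the independent support of the key gives
$$\mathbb E[Z_t\mid\theta,\Pi]=\prod_{\text{rows}}\Big(1+\sum_{i\in\text{row}}\omega_i\eta_i\sigma_i\Big)\le\exp\Big(\sum_i\omega_i\eta_i\sigma_i\Big).$$
By Markov's inequality and a union bound, $Z_t\le e^{4\Gamma_t+6\tau}$ for all $t$, except with probability $2(B+1)e^{-\tau}$.

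Let $t^*$ be the first time at which $\Gamma_t>\tau$. If there is none, append a dummy bit and put $t^*=B+1$. The event
$$\mathcal E=\{Z_{t^*-1}\le e^{10\tau}\}$$
has ideal probability $1-o(1)$.

**Step 5: limited communication transfers this event to the real experiment.** Let $\bar\beta_\pi$ be the Gaussian average of $\beta_\pi$ over the path coordinates. Bayes' rule gives
$$\mathbb E[\beta_\pi\mid\sigma]=\bar\beta_\pi\prod_i(1+\eta_i\sigma_i).$$
Given a joint key $\mathbf z$, the signs outside its support are uniform, so the product of their factors has mean one. Consequently,
$$\mathbb E\big[\beta_\pi\mathbf 1\{Z(\pi)\le e^{10\tau}\}\mid\mathbf z\big]\le e^{10\tau}\bar\beta_\pi.\tag{9}$$

For a nonempty prefix $\pi$, let $\pi^-$ be $\pi$ without its last bit. Define
$$R_\pi(\mathbf z)=\frac{\mathbb E\big[\beta_\pi\,\mathbf 1\{t^*=|\pi|\text{ along }\pi,\ Z(\pi^-)\le e^{10\tau}\}\mid\mathbf z\big]}{\bar\beta_{\pi^-}}.$$
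These functions do not depend on the path tables. Since $\beta_\pi\le\beta_{\pi^-}$, (9) gives $0\le R_\pi\le e^{10\tau}$. Moreover,
$$\Pr_{\rm real}[\mathcal E]=\mathbb E_{\rm tables}\sum_\pi A_\pi\bar\beta_{\pi^-}\cdot\frac1S\sum_sR_\pi(\mathbf z_s).\tag{10}$$
The ideal probability is the same expression with $\mathbb ER_\pi$ in place of the average over $s$.

For any tables, the weights $A_\pi\bar\beta_{\pi^-}$ sum to at most $2$ at each length. There are at most $2^{B+2}$ prefixes. By Hoeffding's maximal inequality for the independent $\mathbf z_s$,
$$\big|\Pr_{\rm real}[\mathcal E]-\Pr_{\rm ideal}[\mathcal E]\big|\le2(B+1)\,e^{10\tau}\sqrt{(B+3)/S}=o(1).$$
Thus $\Pr_{\rm real}[\mathcal E]=1-o(1)$.

Finally, a complete transcript determines the guess, so only one index $s$ in (10) makes it correct. Hence
$$\Pr_{\rm real}[\mathcal E,\ t^*=B+1,\ \text{the guess is correct}]\le2e^{10\tau}/S=o(1).$$
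The estimates in Steps 4 and 5 are uniform in the off-path data. Together with (8), they show that the guess is correct with probability $o(1)\le0.2$. ∎
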